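# Maxisets at the parametric rate: a stratified convolution theorem and the covariances of superefficient estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We describe the sets of parameters on which an estimator having a limit law can escape the classical efficiency bounds of a regular $d$-dimensional model. The Hájek–Le Cam convolution theorem is known to hold outside a Lebesgue null set. We prove that it holds outside a set of packing dimension at most $d-1$. More generally, outside a set of dimension at most $k$, the limit law has the efficient Gaussian law of a $(k+1)$-dimensional submodel as a factor. These bounds are optimal, even in the scale of Hausdorff gauges. For locally minimax rules, the limit is the efficient Gaussian law outside a set of dimension at most $d-3$.

We also show that the maxiset of radius $\tau$ at the parametric rate is countably $\lfloor\tau\rfloor$-rectifiable. Finally, we characterize the functions below the Cramér–Rao bound which are asymptotic covariances of asymptotically normal estimators. In dimension one, the corresponding domains of superefficiency are exactly the scattered sets.

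*Key Words and Phrases:* maxiset, superefficiency, convolution theorem, oracle property, packing dimension.

## 1 Introduction

This paper has two purposes. We first determine how large the sets can be on which an estimator with a limit law escapes the efficiency bounds. We then construct rules attaining these sets, which leads to a complete description of the superefficient normal limits.

Given models $\{P^n_\theta,\ \theta\in\Theta\}$, a loss $\rho$ and a rate $\alpha_n$, the maxiset of radius $\tau$ of a rule $T_n$ is
$$MS(T_n,\rho,\alpha_n)(\tau)=\Big\{\theta\in\Theta:\ \sup_n\alpha_n^{-1}\,\mathbb E^n_\theta\,\rho(T_n,\theta)\le\tau\Big\}.$$
[Autin et al., 2004] study maxisets class by class. They derive from a qualitative property of a rule a constraint on its maxiset, and then exhibit rules for which the constraint is sharp. Their results are nonparametric. For parametric models they observe that the maxiset is all of $\Theta$ when $\tau$ is large, and they single out the domains of superefficiency as a subject which they leave aside. We carry out their programme for these domains, in the class of all rules such that $\sqrt n(T_n-\theta)$ has a limit law.

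Hard thresholding, applied to $d$ Gaussian coordinates, suggests the answer. At a parameter with $k$ nonzero coordinates, it behaves like an oracle which knows a $k$-dimensional submodel. Such parameters form a set of dimension $k$. So each Gaussian direction removed from the limit law costs one dimension of the parameter set. We prove that no rule in the class can pay less.

Let us recall what is known. Superefficiency is confined to a Lebesgue null set by [Le Cam, 1953] and [Bahadur, 1964]. By [Hájek, 1970], the limit law of a regular estimator is a convolution $\mathcal N(0,I_\theta^{-1})*M$. Le Cam showed that regularity can be dropped at the price of a null set of parameters (see [van der Vaart, 1997] and Theorem 8.9 of [van der Vaart, 1998]). Related statements outside a set of the first category are given by [Putter and van Zwet, 1996]. The closest result to ours is that of [Vovk, 2009]: when $d=1$, an asymptotically normal estimator is superefficient at no more than countably many points. We know of no earlier bound on the dimension of the exceptional set in the convolution theorem.

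Section 3 gives the constraints. Theorem 1 is the stratified convolution theorem, Theorem 2 treats locally minimax rules, and Theorem 3 gives the rectifiability of maxisets and of sets of irregularity. Section 4 gives the converse results. Theorem 4 is a necessary and sufficient condition for a function $V(\theta)\le I_\theta^{-1}$ to be an asymptotic covariance. Theorem 5 shows that Theorem 1 cannot be improved.

Several ideas are borrowed. Comparing two parameters at a sample size matched to their distance is the device of [Vovk, 2009]. Analytic continuation is a classical route to the convolution theorem, and it works with a thin set of local parameters (see [Droste and Wefelmeyer, 1984] and [Janssen and Ostrovski, 2013]). We combine these with the dimension reduction of [Federer, 1970] and the magnification argument of [Furstenberg, 2008].

## 2 Model, convergent rules

### 2.1 Model

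Let $\Theta\subset\mathbb R^d$ be open. We observe $n$ independent variables with law $P_\theta$. The model is assumed differentiable in quadratic mean at every $\theta$, with nonsingular Fisher information $I_\theta$. In particular, $\theta\mapsto P_\theta^n$ is continuous in total variation. We put
$$\Sigma_\theta=I_\theta^{-1},\qquad \langle x,y\rangle_\theta=x'I_\theta y,\qquad |x|_\theta^2=\langle x,x\rangle_\theta,$$
and $\Delta_{n,\theta}$ denotes the sum of the scores divided by $\sqrt n$. Rules take values in $\mathbb R^d$ and may be randomized.

The simplest example is the *Gaussian model* $y\sim\mathcal N(\theta,n^{-1}\mathrm{Id})$, which consists of $d$ coefficients of the white noise model. The first part of Theorem 3 also covers the full white noise model, where $\Theta=\ell_2$ and $I_\theta=\mathrm{Id}$.

Once $\theta$ is fixed, the limit experiment consists of one observation $X$, with law $\mathcal N(h,\Sigma_\theta)$ under $\mathbb P_h$, $h\in\mathbb R^d$. We call *kernel* a randomized $\mathbb R^d$-valued statistic $U$ based on $X$. We use the following form of Le Cam's third lemma ([van der Vaart, 1998], Theorems 6.6, 7.2 and 7.10).

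**Lemma 1.** *Suppose that $\sqrt n(T_n-\theta)$ is tight under $P_\theta^n$. Every sequence $n_j\to\infty$ has a subsequence for which there is a kernel $U$ with the following property. Whenever $h_j\to h$, the law of $(\Sigma_\theta\Delta_{n_j,\theta},\sqrt{n_j}(T_{n_j}-\theta))$ under the parameter $\theta+h_j/\sqrt{n_j}$ converges to the law of $(X,U)$ under $\mathbb P_h$.*

### 2.2 Classes of estimators

Let $L_{n,\theta}$ be the law of $\sqrt n(T_n-\theta)$ under $P_\theta^n$.

**Definition 1.** *A rule is **convergent** at $\theta$ if $L_{n,\theta}$ converges weakly to a probability $L_\theta$. We denote by $\mathcal C$ the set of such $\theta$, and we put*
$$MS_\infty(\tau)=\Big\{\theta\in\mathcal C:\ \int|x|_\theta^2\,dL_\theta(x)\le\tau\Big\}.$$

No uniformity in $\theta$ is required. For the loss $|T_n-\theta|_\theta^2$ and the rate $1/n$, Fatou's lemma gives $MS(T_n,\rho,1/n)(\tau)\cap\mathcal C\subset MS_\infty(\tau)$.

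Let $W$ be a linear subspace of $\mathbb R^d$, and let the columns of a matrix $J$ form a basis of $W$. The Cramér–Rao bound of the submodel $\theta+W$ is
$$\Sigma_{\theta,W}=J(J'I_\theta J)^{-1}J',$$
with $\Sigma_{\theta,\{0\}}=0$.

**Definition 2.** *For $\theta\in\mathcal C$, the **rank** $\operatorname{rk}(\theta)$ of the rule is the largest dimension of a subspace $W$ such that $L_\theta=\mathcal N(0,\Sigma_{\theta,W})*M$ for some probability $M$.*

The conclusion of the convolution theorem reads $\operatorname{rk}(\theta)=d$. By Anderson's lemma, a limit law of rank $k$ is no better than that of some $k$-dimensional oracle, for all bowl-shaped losses at once.

**Definition 3.** *A rule is **locally minimax** at $\theta$ if, for all $h\in\mathbb R^d$ and $a>0$,*
$$\limsup_n\int\min(|x|_\theta^2,a)\,dL_{n,\theta+h/\sqrt n}(x)\le d.$$

**Definition 4.** *A rule is **normal**, with covariance function $V$, if $L_{n,\theta}\Rightarrow\mathcal N(0,V(\theta))$ for every $\theta\in\Theta$.*

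In the Gaussian model, hard thresholding at a level proportional to $\sqrt{(\log n)/n}$ is a normal rule. Its rank at $\theta$ is the number of nonzero coordinates of $\theta$. For $d\ge3$, apply the James–Stein rule to the last three coordinates and keep the others. This rule is convergent and locally minimax everywhere, and $L_\theta\neq\mathcal N(0,\mathrm{Id})$ exactly on $\mathbb R^{d-3}\times\{0\}$.

## 3 Ideal sets for classes of estimators

### 3.1 Geometric tools

Balls $B(x,r)$ are closed, and $\mathbb B=B(0,1)$. A set is $r$-separated if its points are at mutual distances at least $r$. The packing dimension $\dim_PA$ is the infimum of the $s$ such that $A$ is a countable union of bounded sets of upper box dimension at most $s$. It dominates the Hausdorff dimension $\dim_HA$ (see [Falconer, 1990]). A set is *countably $k$-rectifiable* if it is a countable union of Lipschitz images of subsets of $\mathbb R^k$. No null set is discarded in this definition.

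Suppose that for each $j\ge1$ a set $A\subset\mathbb R^d$ is partitioned into countably many cells, and let $A_j(x)$ be the cell of $x$. Suppose also given positive numbers $t_j(x)$ tending to $0$ as $j\to\infty$. A nonempty finite set $F\subset\mathbb B$ is *tangent at $x$* if, along a subsequence of $j$'s, there are $r_j\in\,]0,t_j(x)]$ such that each point of $F$ is a limit of points of $(A_j(x)-x)/r_j$.

**Lemma 2.** *Let $s>0$. Suppose that for each $x\in A$ there is an integer $K\ge2$ such that every $1/K$-separated tangent set at $x$ has at most $K^s$ points. Then $\dim_PA\le s$.*

**Proof:** Fix $x$ and its integer $K$, and put $m=\lfloor K^s\rfloor$. There is a $j$ such that, for all $r\le t_j(x)$, every $r/K$-separated subset of $A_j(x)\cap B(x,r)$ has at most $m$ points. Otherwise, compactness of $\mathbb B$ would produce a $1/K$-separated tangent set with $m+1$ points.

Choose also an integer $i\ge\max(|x|,1/t_j(x))$. Group the points of $A$ according to $K$, $j$, $i$ and the cell $A_j(x)$. There are countably many groups. If $A'$ is one of them, $x\in A'$ and $r\le1/i$, a maximal separated subset covers $A'\cap B(x,r)$ by at most $m$ balls of radius $r/K$ centred in $A'$. By iteration, $A'$ is covered by $O(m^l)$ balls of radius $K^{-l}/i$. Its upper box dimension is therefore at most $s$. □

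The next proposition is the reason why the bounds below are integers.

**Proposition 1.** *Let $\mathcal F$ be a family of nonempty compact subsets of $\mathbb R^d$, stable under translations, dilations, Hausdorff limits and passage to nonempty compact subsets. Let $k\ge0$ be an integer. Assume that whenever $F\in\mathcal F$ lies in an affine subspace $P$ of dimension greater than $k$, some nonzero real analytic function on $P$ vanishes on $F$.*

*Then for every $s>k$ there is an integer $K\ge2$ such that every $1/K$-separated member of $\mathcal F$ contained in $\mathbb B$ has at most $K^s$ points.*

**Proof:** Let $\mathcal F_p$ consist of the members of $\mathcal F$ lying in an affine subspace of dimension $p$. We prove the conclusion for $\mathcal F_p$ by induction on $p$. For $p\le k$, it follows from the volume bound $(3K)^p$. Let $p>k$, and assume the conclusion for $\mathcal F_{p-1}$.

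*Step 1: every $F\in\mathcal F_p$ satisfies $\dim_HF\le k$.* Let $\varphi\not\equiv0$ be analytic on a $p$-dimensional affine subspace containing $F$, and zero on $F$. Each zero of $\varphi$ has finite order. Hence $F$ is covered by the countably many $(p-1)$-dimensional submanifolds
$$H_\alpha=\{\partial^\alpha\varphi=0,\ \nabla\partial^\alpha\varphi\ne0\}.$$
Consider $A=F\cap H_\alpha$, with trivial partitions and $t_j=1/j$. A tangent set at $x$ lies in the tangent space of $H_\alpha$ at $x$. It is also a limit of finite subsets of $(F-x)/r_j$, so it belongs to $\mathcal F_{p-1}$. The induction hypothesis and Lemma 2 give $\dim_PA\le s$ for all $s>k$. This proves the claim.

*Step 2.* Suppose that the conclusion fails for $\mathcal F_p$ and some $s>k$. For every $m$ there is then a $2^{-m}$-separated set $F_m\in\mathcal F_p$ in $\mathbb B$ with more than $2^{ms}$ points. Let $\mu_m$ be the uniform probability on $F_m$. Fix $t\in\,]k,s[$ and put
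$$S_m=\sup\{\rho^{-t}\mu_m(B(x,\rho)):\ x\in\mathbb R^d,\ 2^{-m}\le\rho\le1\}\in[1,\infty[.$$
Choose $(x_m,\rho_m)$ at which the ratio is at least $S_m/2$. By separation, $\mu_m(B(x_m,\rho_m))\le(3\cdot2^m\rho_m)^d2^{-ms}$. Therefore
$$\tfrac12\le(3\cdot2^m\rho_m)^d\,2^{-m(s-t)},$$
and $2^m\rho_m\to\infty$.

The set $G_m=\mathbb B\cap(F_m-x_m)/\rho_m$ belongs to $\mathcal F_p$. By the choice of $(x_m,\rho_m)$, the uniform probability $\nu_m$ on $G_m$ satisfies
$$\nu_m(B(z,r))\le2r^t\qquad\text{for all }z\text{ and }(2^m\rho_m)^{-1}\le r\le1.$$
Along a subsequence, $G_m\to G\in\mathcal F_p$ and $\nu_m\Rightarrow\nu$. The probability $\nu$ is carried by $G$ and gives mass at most $2r^t$ to every open ball of radius $r\le1$. The mass distribution principle gives $\dim_HG\ge t>k$, contradicting Step 1. □

### 3.2 A stratified convolution theorem for convergent rules

**Theorem 1 (Stratified convolution theorem).** *For every rule and every $k\in\{0,\dots,d-1\}$,*
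$$\dim_P\{\theta\in\mathcal C:\ \operatorname{rk}(\theta)\le k\}\le k.$$
*In particular, $L_\theta=\mathcal N(0,I_\theta^{-1})*M_\theta$ for all $\theta\in\mathcal C$ outside a set of packing dimension at most $d-1$.*

We first introduce the objects used in the proof. Fix $\theta\in\mathcal C$. For a kernel $U$, let
$$Z(U)=\{h\in\mathbb R^d:\ U-h\text{ has law }L_\theta\text{ under }\mathbb P_h\}.$$
Call $U$ *minimax* if $\mathbb E_h|U-h|_\theta^2\le d$ for all $h$. Let $\mathcal U$ be either the class of all kernels or the class of minimax kernels. The second choice will serve for Theorem 2.

We denote by $\mathcal F(\theta,\mathcal U)$ the family of nonempty compact sets $F$ such that, **for every** $\lambda>0$, some $U\in\mathcal U$ satisfies $\lambda F\subset Z(U)$. The theorem follows from the next lemma and proposition.

**Lemma 3.**

1. *The set $Z(U)$ is the common zero set of a family of real analytic functions on $\mathbb R^d$.*
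2. *If $Z(U)$ contains an affine subspace with direction $W$, then $\mathcal N(0,\Sigma_{\theta,W})$ is a convolution factor of $L_\theta$.*
3. *The family $\mathcal F(\theta,\mathcal U)$ has the four stability properties of Proposition 1.*

**Proof of the lemma:** Let $\ell_h(X)=\exp(h'I_\theta X-h'I_\theta h/2)$ be the likelihood ratio, and $\widehat L_\theta$ the characteristic function of $L_\theta$. Then $h\in Z(U)$ if and only if
$$\mathbb E_0\big[e^{it'(U-h)}\ell_h(X)\big]=\widehat L_\theta(t)\qquad\text{for all }t\in\mathbb R^d.\tag{1}$$
The left side is an entire function of $h$. This proves the first point.

Replacing $U(X)$ by $U(X-a)+a$ translates $Z(U)$ by $a$ and preserves $\mathcal U$. For the second point we may thus assume $W\subset Z(U)$. Identity (1) extends to $h\in W+iW$. Take $h=-i\Sigma_{\theta,W}t$. Since $\Sigma_{\theta,W}I_\theta\Sigma_{\theta,W}=\Sigma_{\theta,W}$, we obtain the factorization
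$$\widehat L_\theta(t)=e^{-t'\Sigma_{\theta,W}t/2}\ \mathbb E_0\,e^{it'(U-\Sigma_{\theta,W}I_\theta X)}.$$

In the third point, only stability under limits remains to be checked. Let $F_m\to F$, fix $\lambda$, and choose $U_m\in\mathcal U$ with $\lambda F_m\subset Z(U_m)$. For $h_m\in\lambda F_m$, the pairs $(X,U_m)$ are tight under $\mathbb P_{h_m}$. They are also tight under $\mathbb P_0$, because $\mathbb P_0(A)^2\le\mathbb P_{h_m}(A)e^{|h_m|_\theta^2}$ for every event $A$. A subsequence converges in law under $\mathbb P_0$, and disintegrating the limit defines a kernel $U$.

For any sequence $h_m\to h$, the variables $\ell_{h_m}(X)$ are bounded in $\mathbb L_2(\mathbb P_0)$. So for bounded continuous $f$,
$$\mathbb E_{h_m}f(U_m-h_m)=\mathbb E_0\big[f(U_m-h_m)\ell_{h_m}(X)\big]\longrightarrow\mathbb E_hf(U-h).$$
This gives $\lambda F\subset Z(U)$. Taking $h_m=h$ and $f=\min(|\cdot|_\theta^2,a)$, then letting $a\to\infty$, shows that $U$ is minimax if the $U_m$ are. □

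**Proposition 2.** *Let $E\subset\mathcal C$ and let $k\ge0$ be an integer. Suppose that for each $\theta\in E$ the class $\mathcal U$ contains all the kernels given by Lemma 1, and that no $Z(U)$ with $U\in\mathcal U$ contains an affine subspace of dimension $k+1$. Then $\dim_PE\le k$.*

**Proof:** We begin by making the convergence nearly uniform. Let $\beta$ be the bounded Lipschitz distance between probabilities. For each $j$, divide the separable space of probabilities into countably many parts of diameter at most $1/j$. Let $N_j(\theta)$ be the least $N\ge1$ such that $\beta(L_{n,\theta},L_\theta)\le1/j$ for all $n\ge N$.

Put two points of $\mathcal C$ in the same cell if they have the same $N_j$ and their limit laws lie in the same part. Let $\mathcal C_j(\theta)$ be the cell of $\theta$, and let $t_j(\theta)=(jN_j(\theta))^{-1/2}$.

If $0<r_j=O(t_j(\theta))$, $\lambda>0$ and $n_j=\lceil\lambda^2/r_j^2\rceil$, then $n_j\ge N_j(\theta)$ for large $j$. Consequently
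$$n_j\to\infty,\qquad\sqrt{n_j}\,r_j\to\lambda,\qquad\sup_{\theta'\in\mathcal C_j(\theta)}\beta(L_{n_j,\theta'},L_\theta)\to0.\tag{2}$$

Partition $E$ by these cells. Let $F$ be tangent at $\theta\in E$, with radii $r_j$. Fix $\lambda>0$, and let $U\in\mathcal U$ be given by Lemma 1 along a subsequence of $n_j=\lceil\lambda^2/r_j^2\rceil$. For $x\in F$ there are $\theta_j\in\mathcal C_j(\theta)$ with $\sqrt{n_j}(\theta_j-\theta)\to\lambda x$. By Lemma 1, $L_{n_j,\theta_j}$ converges to the law of $U-\lambda x$ under $\mathbb P_{\lambda x}$. By (2), it converges to $L_\theta$. Thus $\lambda F\subset Z(U)$. Since $\lambda$ was arbitrary, $F\in\mathcal F(\theta,\mathcal U)$.

Now let a member of $\mathcal F(\theta,\mathcal U)$ lie in an affine subspace $P$ of dimension greater than $k$. It is contained in some $Z(U)$ with $U\in\mathcal U$, and $P\not\subset Z(U)$. So one of the analytic functions of Lemma 3 vanishes on it without vanishing identically on $P$. Proposition 1 therefore applies to $\mathcal F(\theta,\mathcal U)$, and Lemma 2 gives $\dim_PE\le s$ for every $s>k$. □

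**Proof of Theorem 1:** Let $\mathcal U$ be the class of all kernels. If $\operatorname{rk}(\theta)\le k$, the second point of Lemma 3 shows that no $Z(U)$ contains an affine subspace of dimension $k+1$. Apply Proposition 2. □

**Remark:** A subset of $\mathcal C$ of dimension $k+\varepsilon$ thus contains points of rank at least $k+1$, however small $\varepsilon>0$ is. For instance, when $d=1$, a rule which is convergent on the middle-thirds Cantor set obeys the full convolution theorem at almost every point for the Cantor measure. ◇

### 3.3 Locally minimax rules

For $d=1$, local minimaxity forces the efficient limit ([Hájek, 1972]). For $d\ge3$, the effect discovered by [Stein, 1956] allows other limits. The next theorem bounds the set where they occur. The James–Stein example of section 2.2 attains the bound.

**Theorem 2.** *Let $E$ be the set of $\theta\in\mathcal C$ at which the rule is locally minimax and $L_\theta\ne\mathcal N(0,I_\theta^{-1})$. If $d\le2$, then $E$ is empty. If $d\ge3$, then $\dim_PE\le d-3$.*

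We need the following lemma. Its proof is the classical recurrence argument for admissibility (see [Brown, 1971]).

**Lemma 4.** *If $U$ is minimax and $Z(U)$ contains an affine subspace $P$ of codimension $c=\min(d,2)$, then $L_\theta=\mathcal N(0,\Sigma_\theta)$.*

**Proof of the lemma:** After a linear change of variables, $I_\theta=\mathrm{Id}$. Put
$$D=U-X,\qquad b(h)=\mathbb E_hD,\qquad v(h)=\mathbb E_h|D|^2.$$
Then $|b|^2\le v\le4d$, the function $b$ is smooth, and $\operatorname{div}b(h)=\mathbb E_h(X-h)'D$. Minimaxity reads $v+2\operatorname{div}b\le0$. For a Lipschitz function $\varphi$ with compact support, integration by parts gives $\int v\varphi^2\le4\int\varphi\,b'\nabla\varphi$. By the Cauchy–Schwarz inequality,
$$\int v\varphi^2\le16\int|\nabla\varphi|^2.\tag{3}$$

Suppose $L_\theta\ne\mathcal N(0,\mathrm{Id})$. The integrals of some bounded $1$-Lipschitz function under these two laws differ by $\gamma>0$. For $h_0\in P$ and $|h-h_0|\le1$, it follows that
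$$\gamma\le\mathbb E_{h_0}|D|\le v(h)^{1/2}e^{1/2}.$$
Choose orthonormal affine coordinates $(x,z)\in\mathbb R^{d-c}\times\mathbb R^c$ in which $P=\{z=0\}$. Apply (3) to $\varphi=\chi(x/R)\,\omega(z)$, where $\chi\neq0$ is a smooth bump function, omitted if $d=c$. Divide by $R^{d-c}$ and let $R\to\infty$. We get
$$\gamma^2e^{-1}\int_{|z|\le1}\omega^2\le16\int_{\mathbb R^c}|\nabla\omega|^2.$$
Take $\omega(z)=\min\{1,(1-\log|z|/\log a)_+\}$ and let $a\to\infty$. The left side is a positive constant. The right side tends to $0$ because $c\le2$. This is a contradiction. □

**Proof of Theorem 2:** At $\theta\in E$, every kernel $U$ given by Lemma 1 is minimax and satisfies $0\in Z(U)$. If $d\le2$, this contradicts Lemma 4. If $d\ge3$, Lemma 4 allows us to apply Proposition 2 to the class of minimax kernels, with $k=d-3$. □

### 3.4 Maxisets and sets of irregularity

When a low rank comes with a gain in second moments, we obtain rectifiability. If $L_\theta$ has a finite second moment, let $\Gamma_\theta$ be the operator, self-adjoint for $\langle\cdot,\cdot\rangle_\theta$, such that
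$$\langle u,\Gamma_\theta u\rangle_\theta=\int\langle u,x\rangle_\theta^2\,dL_\theta(x).$$
Fisher's bound says that all its eigenvalues are at least $1$. A rule is *regular along $W$* at $\theta$ if $L_{n,\theta+h/\sqrt n}\Rightarrow L_\theta$ for all $h\in W$.

**Theorem 3 (Maxisets of convergent rules).** *Let $k$ be an integer with $0\le k<d$.*

1. *The set of $\theta\in\mathcal C$ at which $L_\theta$ has a finite second moment and $\Gamma_\theta$ has at most $k$ eigenvalues in $[1,\infty[$, counted with multiplicity, is countably $k$-rectifiable. In particular,*
$$MS_\infty(\tau)\ \text{ is countably }\lfloor\tau\rfloor\text{-rectifiable}.$$
*This also holds in the white noise model on $\ell_2$, where $d=\infty$.*

2. *Let $d<\infty$, and let $\hat\theta_n$ satisfy $\sqrt n(\hat\theta_n-\theta)=\Sigma_\theta\Delta_{n,\theta}+o_P(1)$ at every $\theta$. Consider the $\theta$ at which the pair $\sqrt n(\hat\theta_n-\theta,T_n-\theta)$ converges in law. Those at which $T_n$ is regular along no subspace of dimension $k+1$ form a countably $k$-rectifiable set.*

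**Proof:** We use the cells constructed in the proof of Proposition 2. For the second part, we build them from the laws of the pair. The construction and (2) remain valid on $\ell_2$.

It is enough to find, for each $\theta$ in the set considered, a bounded linear map $Q$ into $\mathbb R^k$ for which there is **no** sequence such that
$$\theta_j\in\mathcal C_j(\theta),\qquad0<|\theta_j-\theta|\le t_j(\theta),\qquad\frac{Q(\theta_j-\theta)}{|\theta_j-\theta|}\to0.\tag{4}$$
Indeed, there is then a $j$ such that $|Q(\theta'-\theta)|\ge|\theta'-\theta|/j$ for all $\theta'\in\mathcal C_j(\theta)\cap B(\theta,t_j(\theta))$. Replacing $1/j$ by $1/(2j)$, we may take $Q$ in a fixed countable dense set of maps. Group the points according to $Q$, $j$ and the cell. Cut each group into countably many pieces of diameter at most $t_j$, which is constant on the cell. On each piece, $Q$ is injective with a Lipschitz inverse.

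*First part.* Let $Q$ give the coordinates along the eigenvectors of $\Gamma_\theta$ with eigenvalue at least $1$. Since $\Gamma_\theta$ has finite trace, its other eigenvalues are bounded by some $\kappa<1$. Choose $\lambda>0$ with $\kappa+\lambda^2/4<1$. Assume (4), and put
$$r_j=|\theta_j-\theta|_\theta,\qquad u_j=(\theta_j-\theta)/r_j,\qquad n_j=\lceil\lambda^2/r_j^2\rceil.$$
The image of $L_\theta$ under $\langle u_j,\cdot\rangle_\theta$ has second moment at most $\kappa+o(1)$. Along a subsequence, it converges to a law $\nu$ with second moment at most $\kappa$. These linear forms are uniformly Lipschitz. So by (2), the statistic $\langle u_j,\sqrt{n_j}(T_{n_j}-\theta)\rangle_\theta$ converges in law to $\nu$ under $\theta$, and to $\nu(\cdot-\lambda)$ under $\theta_j$.

The Hellinger affinity of $P_\theta^{n_j}$ and $P_{\theta_j}^{n_j}$ tends to $e^{-\lambda^2/8}$. The Hellinger distance does not increase under randomized maps and is weakly lower semicontinuous. The densities $p,q$ of $\nu$ and $\nu(\cdot-\lambda)$ with respect to a dominating measure therefore satisfy
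$$\int(\sqrt p-\sqrt q)^2\le2(1-e^{-\lambda^2/8})\le\lambda^2/4.$$
Let $m$ be the midpoint of their means. Then
$$\lambda=\int(x-m)(q-p)\le\frac\lambda2\Big(2\int(x-m)^2(p+q)\Big)^{1/2}\le\lambda\Big(\kappa+\frac{\lambda^2}4\Big)^{1/2}<\lambda.$$
This excludes (4). On $MS_\infty(\tau)$, the trace of $\Gamma_\theta$ is at most $\tau$, so at most $\lfloor\tau\rfloor$ eigenvalues are in $[1,\infty[$.

*Second part.* The joint limit determines the law of $(X,U)$ under $\mathbb P_0$. So Lemma 1 holds along the whole sequence with a single kernel $U$. Let $G$ be the set of $h$ such that the law of $(X-h,U-h)$ under $\mathbb P_h$ is the law of $(X,U)$ under $\mathbb P_0$. Equivalently, the conditional law of $U-X$ given $X=x$ is $h$-periodic in $x$, almost everywhere. Hence $G$ is a group, and $W=\{u:\ \mathbb Ru\subset G\}$ is a linear subspace.

The rule is regular along $W$, so $\dim W\le k$. Choose $Q$ injective on $W$. If (4) holds, a subsequence of the directions $(\theta_j-\theta)/|\theta_j-\theta|$ converges to a unit vector $u$ with $Qu=0$. Lemma 1 and (2), applied to the pair, give $\lambda u\in G$ for every $\lambda>0$. Thus $u\in W$, a contradiction. □

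**Remark:** Take $k=d-1$ in the second part. A rule which converges everywhere jointly with an efficient estimator is regular in Hájek's sense outside a countably $(d-1)$-rectifiable set. Regularity at $\theta$ implies consistency of the parametric bootstrap based on $\hat\theta_n$ (see [Beran, 1997]). The failures of this bootstrap are therefore confined to the same set. ◇

## 4 Rules with prescribed limit laws

### 4.1 When is a function the covariance of a normal rule?

In this subsection we add the following assumption.

**(E)** *The map $\theta\mapsto I_\theta$ is continuous, and there is a normal rule $\hat\theta_n$ with covariance function $\Sigma_\theta$.*

We consider rules which are superefficient in the sense of Hodges and Le Cam, so that they are nowhere worse than $\hat\theta_n$.

For $\theta\in A\subset\Theta$, let $\operatorname{Tan}(A,\theta)$ be the set of limits of $(\theta_j-\theta)/|\theta_j-\theta|$ with $\theta_j\in A\setminus\{\theta\}$ and $\theta_j\to\theta$. It is empty if $\theta$ is isolated in $A$. A function is of the *first Baire class* if it is a pointwise limit of continuous functions.

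**Theorem 4 (Covariances of superefficient rules).** *Assume (E). Let $V(\theta)$ be symmetric matrices with $0\le V(\theta)\le\Sigma_\theta$ for all $\theta$. Then $V$ is the covariance function of a normal rule if and only if both of the following conditions hold.*

(a) *$V$ is of the first Baire class.*

(b) *$\Theta$ is a countable union of compact sets $A_i$ such that*
$$V(\theta)I_\theta u=u\qquad\text{for all }i,\ \text{all }\theta\in A_i\text{ and all }u\in\operatorname{Tan}(A_i,\theta).$$

**Remark:** Condition (b) says that every such rule has the limit laws of a model selection rule. It gains only in directions transverse to a countable list of submodels. In the construction below, selecting the first compatible submodel is an idea found in [Cover, 1973]. The link between consistent estimation and the first Baire class goes back to [Le Cam and Schwartz, 1960]. ◇

**Proof:** *Necessity.* For $t\in\mathbb R^d$, the functions $c_n(\theta)=\int\cos(t'x)\,dL_{n,\theta}(x)$ are continuous, and
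$$t'V(\theta)t=\lim_n\,-2\log\max(c_n(\theta),1/n).$$
This gives (a) by polarization.

Let $(\Theta_i)$ be an increasing sequence of compact sets with union $\Theta$, and put
$$A_i=\{\theta\in\Theta_i:\ L_{n,\theta}(B(0,i))\ge1/2\ \text{ for all }n\ge i\}.$$
These sets are compact, since $\theta\mapsto L_{n,\theta}$ is weakly continuous and the ball is closed. They cover $\Theta$ by tightness.

Let $\theta\in A_i$, and let $u\in\operatorname{Tan}(A_i,\theta)$ be associated with a sequence $\theta_j$. For $\lambda>0$, apply Lemma 1 with $n_j=\lceil\lambda^2/|\theta_j-\theta|^2\rceil$. We obtain a kernel $U$ with law $\mathcal N(0,V(\theta))$ under $\mathbb P_0$, and such that
$$\mathbb P_{\lambda u}(|U-\lambda u|\le i)\ge1/2.$$
Put $w=I_\theta u$ and $s=|u|_\theta$, and let $\Phi$ be the standard normal distribution function. The event $\{w'U\ge\lambda s^2-i|w|\}$ has probability at least $1/2$ under $\mathbb P_{\lambda u}$. By the Neyman–Pearson lemma, its probability under $\mathbb P_0$ is at least $\Phi(-\lambda s)$.

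Under $\mathbb P_0$, the variable $w'U$ is centred Gaussian with variance $\sigma^2=w'V(\theta)w$. For large $\lambda$ we thus have $\sigma>0$ and $\lambda s^2-i|w|\le\lambda s\sigma$. Letting $\lambda\to\infty$ gives
$$w'V(\theta)w\ge s^2=w'\Sigma_\theta w.\tag{5}$$
Since $\Sigma_\theta-V(\theta)$ is nonnegative, (5) implies $V(\theta)w=\Sigma_\theta w=u$. This is (b).

*Sufficiency.* Put
$$R_\theta=\Sigma_\theta^{1/2}\big(I_\theta^{1/2}V(\theta)I_\theta^{1/2}\big)^{1/2}I_\theta^{1/2}.$$
Then $R_\theta\Sigma_\theta R_\theta'=V(\theta)$, and $V(\theta)I_\theta u=u$ implies $R_\theta u=u$. By (b) and compactness of the unit sphere, for $\theta\in A_i$,
$$(\mathrm{Id}-R_\theta)(a-\theta)=o(|a-\theta|)\qquad\text{as }a\to\theta,\ a\in A_i.\tag{6}$$

By (a) and (E), $R$ is a pointwise limit on $\Theta$ of continuous functions $R^{(m)}$. After multiplication by cutoffs, we may take them uniformly continuous on $\mathbb R^d$. Let $m(n)\to\infty$ so slowly that the modulus of continuity of $R^{(m(n))}$ at $n^{-1/4}$ tends to $0$. Then $\hat R_n=R^{(m(n))}(\hat\theta_n)$ converges in probability to $R_\theta$, for every $\theta$.

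Discard the empty sets $A_i$. Let $\hat\imath$ be the first index $i$ with $\operatorname{dist}(\hat\theta_n,A_i)\le n^{-1/4}$, or $\hat\imath=1$ if there is none. Let $\hat a_n$ be the point of $A_{\hat\imath}$ nearest to $\hat\theta_n$, with ties broken lexicographically. Define
$$T_n=\hat a_n+\hat R_n(\hat\theta_n-\hat a_n).$$

Fix $\theta$, and let $A_i$ be the first set containing it. The finitely many earlier sets are at positive distance from $\theta$. So with probability tending to $1$ we have $\hat\imath=i$, and then $|\hat a_n-\theta|\le2|\hat\theta_n-\theta|$. By (6),
$$T_n-\theta=(\mathrm{Id}-\hat R_n)(\hat a_n-\theta)+\hat R_n(\hat\theta_n-\theta)=R_\theta(\hat\theta_n-\theta)+o_P(n^{-1/2}).$$
Hence $L_{n,\theta}\Rightarrow\mathcal N(0,V(\theta))$. □

**Remark:** Let $A\subset\Theta$ be a compact subset of a $C^1$ submanifold of dimension $k<d$, with tangent spaces $W_\theta$. Take $V(\theta)=\Sigma_{\theta,W_\theta}$ on $A$ and $V(\theta)=\Sigma_\theta$ elsewhere. Conditions (a) and (b) hold, and the resulting rule has $MS_\infty(k)=A$. So the dimension $\lfloor\tau\rfloor$ of Theorem 3 is attained in every model satisfying (E). ◇

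In dimension one, the restriction $V\le\Sigma$ can be removed. This gives the exact form of the countability theorem of [Vovk, 2009]. A set is *scattered* if each of its nonempty subsets has an isolated point. Scattered subsets of $\mathbb R$ are countable and $G_\delta$ (see [Kuratowski, 1966]).

**Corollary 1.** *Assume (E) and $d=1$. A function $v:\Theta\to[0,\infty[$ is the variance function of a normal rule if and only if $v$ is of the first Baire class and the set*
$$S=\{\theta:\ v(\theta)<1/I_\theta\}$$
*is scattered. Every scattered subset of $\Theta$ arises in this way.*

**Proof:** The proofs of (a) and (5) did not use the inequality $V\le\Sigma$. So for a normal rule, $v$ is of the first Baire class, and each point of $S\cap A_i$ is isolated in $A_i$.

Suppose that $S$ has a nonempty subset $S'$ without isolated points. By Baire's theorem, some $A_i$ contains a nonempty relatively open subset of the closure of $S'$ in $\Theta$. This subset contains a point of $S'$ which is not isolated in $A_i$, a contradiction.

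Conversely, let $v$ be of the first Baire class with $S$ scattered. Then $\Theta\setminus S$ is a countable union of compact sets. Together with the singletons of $S$, they satisfy (b) for $V=\min(v,1/I)$. Let $T_n$ be the rule given by Theorem 4. Let $\hat c_n$ be a consistent estimator of $(v-V)^{1/2}$, constructed in the same way as $\hat R_n$. If $\xi$ is an independent standard Gaussian variable, $T_n+n^{-1/2}\hat c_n\xi$ has variance function $v$.

Finally, a scattered set $S$ is both $F_\sigma$ and $G_\delta$. So the function equal to $0$ on $S$ and to $1/I_\theta$ elsewhere is of the first Baire class. □

In particular, although the rationals are countable, no normal rule is superefficient at all the rational points of an interval.

### 4.2 Can the bound of Theorem 1 be improved?

Hard thresholding shows that the dimension $k$ is attained. In view of Theorem 3, one might expect the set $\{\operatorname{rk}\le k\}$ to be rectifiable, or at least to be null for some fixed Hausdorff gauge $r^{k+o(1)}$. Neither is true.

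**Theorem 5.** *Consider the Gaussian model, and let $0\le k<d$. Let $g$ be positive and nondecreasing on $]0,1[$, with $g(0+)=0$ and $\log g(r)/\log r\to0$ as $r\to0$. There is a rule, convergent at every point of $\mathbb R^d$, such that $\{\operatorname{rk}\le k\}$ is not countably $k$-rectifiable and has positive Hausdorff measure for the gauge $r^kg(r)$.*

The construction uses the Laplace law $\Lambda$ with density $e^{-|x|/2}/4$. It has no Gaussian factor, but it can be produced at any two local parameters at once.

**Lemma 5.** *Let $X\sim\mathcal N(h,1)$. For every $t>0$, there is a kernel $U_t$ such that $U_t-h$ has law $\Lambda$ for both $h=0$ and $h=t$.*

**Proof of the lemma:** By the theorem of [Blackwell, 1953] on dichotomies, it suffices to check the following. At each level, the best test of $\mathcal N(0,1)$ against $\mathcal N(t,1)$ is at least as powerful as the best test of $\Lambda$ against $\Lambda(\cdot-t)$.

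One-sided tests are optimal in both problems. If $H$ is the distribution function of $\Lambda$, the condition thus becomes
$$\Phi^{-1}(H(c-t))\ge\Phi^{-1}(H(c))-t\qquad\text{for all }c.$$
The function $p\mapsto\Phi'(\Phi^{-1}(p))$ is concave, hence at least $\sqrt{2/\pi}\,\min(p,1-p)$. Since $H'=\min(H,1-H)/2$, the function $\Phi^{-1}\circ H$ is $1$-Lipschitz, as required. □

**Proof of Theorem 5:** We first work on the line.

*The set.* We have $-\log g(2^{-x})=o(x)$ as $x\to\infty$. So we can choose integers $2\le p_1\le p_2\le\cdots$, tending to infinity so slowly that $r_m=2^{-mp_m}$ satisfies $g(r_{m+1}/2)\ge2^{-m}$ for large $m$. Note that $r_{m+1}/r_m\le1/4$ and $r_{m+1}/r_m\to0$. Let
$$E_0=\Big\{\sum_{m\ge1}\omega_mr_m:\ \omega_m\in\{0,1\}\Big\},$$
and let $\mu$ be the law of this sum for independent fair digits. Two points which differ in one of their first $m$ digits are at distance at least $2r_m/3$. Therefore, for large $m$, a set of diameter $r\in[r_{m+1}/2,r_m/2[$ has $\mu$-measure at most $2^{-m}\le g(r)$.

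*The rule.* For large $n$, define $m=m(n)$ by
$$\sqrt{r_mr_{m+1}}\le n^{-1/2}<\sqrt{r_{m-1}r_m}.$$
Then $\sqrt n\,r_{m+1}\to0$ and $\sqrt n\,r_{m-1}\to\infty$. Consider the pairs $\{a,a+r_m\}$ with $a=\sum_{l<m}\omega_lr_l$. If $\operatorname{dist}(y,E_0)>n^{-1/4}$, put $T_n=y$. Otherwise select the pair nearest to $y$, and put
$$T_n=a+n^{-1/2}\,U_t\big(\sqrt n(y-a)\big),\qquad t=\sqrt n\,r_m.$$

Since $E_0$ is compact, $L_\theta=\mathcal N(0,1)$ for $\theta\notin E_0$. For $\theta\in E_0$, let $\theta^*$ be the sum of its first $m$ terms. We have $\sqrt n|\theta-\theta^*|\le2\sqrt n\,r_{m+1}\to0$. The laws of $y$ under $\theta$ and $\theta^*$ thus merge in total variation, and $\beta(L_{n,\theta},L_{n,\theta^*})\to0$.

Distinct pairs are at distance at least $2r_{m-1}/3$. So under $\theta^*$, the pair containing $\theta^*$ is selected with probability tending to $1$. Lemma 5 then gives $L_\theta=\Lambda$.

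*Dimension $d$.* Keep the first $k$ coordinates of $y$, apply the rule above to the next one, and apply hard thresholding to the others. This rule is convergent everywhere. On $E=\mathbb R^k\times E_0\times\{0\}$, its limit law has characteristic function
$$\widehat L_\theta(t)=\frac{e^{-(t_1^2+\dots+t_k^2)/2}}{1+4t_{k+1}^2}.$$
Here $\Sigma_{\theta,W}$ is the orthogonal projection on $W$, and a factor $\mathcal N(0,\Sigma_{\theta,W})$ requires $|\widehat L_\theta(t)|\le e^{-t'\Sigma_{\theta,W}t/2}$. This forces $W\subset\mathbb R^k\times\{0\}$. Hence $\operatorname{rk}=k$ on $E$.

The product of Lebesgue measure on $[0,1]^k$ with $\mu$ gives mass $O(r^kg(r))$ to sets of small diameter $r$. So $E$ has positive Hausdorff measure for this gauge. Finally, $E$ contains uncountably many disjoint affine subspaces of dimension $k$. Its $k$-dimensional Hausdorff measure is therefore not $\sigma$-finite, and $E$ is not countably $k$-rectifiable. □
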